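\documentclass[aps,prx,twocolumn]{revtex4-2}

\usepackage{mathtools,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb E}
\newcommand{\GFF}{\mathcal G_{\mathrm{FF}}}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}

\newtcolorbox[auto counter]{resultbox}[1]{colback=white,
  colframe=black!20, coltitle=black,
  title={Result~\thetcbcounter: #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Counting Every Card:\\
Average-Case Hardness of Free Fermion Stacked LCUs at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The free fermion stacked linear combination of unitaries of Khatri, Zohren and Matos has $l$ layers of $k$ Gaussian unitaries on $n$ qubits. Its loss can be evaluated in time $k^{2l}\poly(n)$, and it was left open whether the layered structure permits a smaller exponent. We study this question for the unnormalised loss with vacuum input and a quadratic observable, under the Haar/Dirichlet initialisation for which the model was shown to be trainable. The answer depends on the precision. On nine tenths of instances, additive error $2^{-n/2}(10/k)^l$ is attainable in polynomial time. When $l$ is allowed to grow, error $2^{-n/2}(Ck)^{-l}$ is NP-hard under randomised reductions, for an absolute constant $C$. For every fixed $l$ and $\gamma>0$, the exponent $2l$ is optimal on average at error $2^{-n/2-n^\gamma}$, unless satisfiability of branching programs, and hence of CNFs of unbounded width, admits an exponential saving over exhaustive search. The reduction teleports a chosen Gaussian unitary through a random one. This places a worst-case computation in the top Fourier coefficient of a loop of circuits, each of which has exactly the initialisation law.
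\end{abstract}

\maketitle

\section{Introduction}
A proof that a variational circuit is trainable often contains the ingredients of a classical algorithm for it~\cite{cerezo}. Khatri, Zohren and Matos~\cite{kzm} proposed an ansatz intended to leave an adjustable margin between the two. Their stacked linear combination of unitaries (S-LCU) is a product of $l$ LCUs~\cite{childs} with $k$ terms each, extending their single-layer model~\cite{kzm25}. When the terms are fermionic Gaussian unitaries (the FF-S-LCU), they prove a loss variance of $\Omega(1/(nk^{3l}))$ and count $O(lkn^2)$ quantum gates. The classical side of their comparison is an upper bound, $O(k^{2l}n^3)$, obtained by summing Gaussian overlaps~\cite{dias} over all pairs of paths through the layers. They leave open whether the product form can be used to reduce the power of $k$.

Later work does not settle this. Senge~\cite{senge} reports a Monte Carlo estimator that samples pairs of paths, so that its error falls only polynomially with the running time. Koutahi \emph{et al.}~\cite{koutahi} isolate the contribution of interference to the variance of a single LCU. Exponential lower bounds on Gaussian rank are now known for tensor powers of non-Gaussian states~\cite{reardon,wei}, but such bounds constrain only algorithms that write out a Gaussian decomposition.

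We prove lower bounds that apply to arbitrary algorithms, and to the random ensemble, input state and observables of the variance theorem of Ref.~\cite{kzm}. The relevant scale is $2^{-n/2}k^{-l}$. Up to a factor $2^{O(l)}$, this additive error is reached in $O(lkn^3)$ operations by discarding interference. Our main theorem is an unconditional reduction from satisfiability to estimating the loss, on most instances, somewhat more accurately. It has two consequences. When the depth grows, improving on the simple algorithm by a sufficiently large constant factor per layer is NP-hard. When the depth is fixed, error $2^{-n/2-n^\gamma}$ requires the full exponent $2l$, provided that branching program satisfiability admits no exponential saving over exhaustive search. We do not use the exponential time hypothesis or its strong form, both of which have been reported false~\cite{ethdead}.

The reduction has several antecedents. Average-case hardness of output probabilities is usually proved by interpolating along a path that stays close to the random ensemble for a short time~\cite{aa,movassagh}, including for fermionic circuits with magic inputs~\cite{odmz,mathur}. From Bouland \emph{et al.}~\cite{bdfh} we take the idea of diluting a small hard instance into a large random one and reading it from a leading coefficient. Quek~\cite{quek} gave a reduction for random Hamiltonians that queries the undeformed ensemble, together with an efficient version of the robust Berlekamp--Welch decoder of Ref.~\cite{bfll}. Fine-grained bounds on quantum simulation appear in Refs.~\cite{hns,dalzell}, and average-case fine-grained hardness in Ref.~\cite{ball}. Our encoding of satisfiability combines Valiant's determinant construction~\cite{valiant} with Williams's splitting of the variables into halves~\cite{williams}.

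The new ingredient is a matrix polynomial $U(z)$ that is a Haar-random Gaussian unitary at every point of the unit circle, while its lowest and highest coefficients apply a unitary of our choice to some of the modes. We also prove the anticoncentration that the reduction needs.

Section~\ref{sec:model} defines the computational problem and Section~\ref{sec:easy} gives the fast algorithm. Section~\ref{sec:plant} constructs the reduction, and Section~\ref{sec:time} derives the lower bounds. Section~\ref{sec:discussion} describes their scope. Longer proofs are in the appendices.

\section{Problem Description}\label{sec:model}
Let $c_1,\dots,c_{2n}$ be the Jordan--Wigner Majorana operators, and write $c(v)=\sum_\mu v_\mu c_\mu$. A Gaussian unitary $U$ satisfies $Uc(v)U^\dagger=c(Rv)$ with $R\in SO(2n)$. These unitaries, with all global phases allowed, form a compact group $\GFF$. A Gaussian state is the image of a computational basis state under $\GFF$.

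An instance of the FF-S-LCU consists of layers
\begin{align}
L_j=\sum_{i=1}^k a_i^jU_i^j,\qquad A=L_l\cdots L_1,
\end{align}
and its loss is the unnormalised expectation value
\begin{align}
m=\bra{0^n}A^\dagger OA\ket{0^n}.
\end{align}
Throughout, $n\ge3$ and the observable is traceless and quadratic with $\tr(O^2)=2^n$, that is,
\begin{align}\label{eq:O}
O=\sum_{\mu<\nu}o_{\mu\nu}\,ic_\mu c_\nu,\qquad
o_{\mu\nu}\in\mathbb R,\quad \sum_{\mu<\nu}o_{\mu\nu}^2=1.
\end{align}
In asymptotic statements $O$ belongs to any fixed, efficiently computable family, for example $O=Z_1$. \emph{The ensemble} is the initialisation of Ref.~\cite{kzm}: all $U_i^j\sim\mathrm{Haar}(\GFF)$ and all $\mathbf a^j\sim\mathrm{Dir}(1,\dots,1)$, independently.

An instance is specified by the weights, the rotation matrices, and the amplitudes $\bra{0^n}U_i^j\ket{0^n}$, which almost surely fix the phases. An \emph{evaluator with error $\epsilon$} is an algorithm, possibly randomised, that returns $m$ to within $\epsilon$ with probability at least $9/10$ over the ensemble and its own coins. It receives each parameter to $B$ binary places, for a polynomial $B=\poly(n,l,\log k)$ of its choice. Its success probability on an instance is taken under the least favourable rounding within $2^{-B}$.

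\section{The Loss Without Interference}\label{sec:easy}
A \emph{path} $x\in[k]^l$ selects one term in each layer. Put $a_x=\prod_ja^j_{x_j}$ and $\ket{\phi_x}=U^l_{x_l}\cdots U^1_{x_1}\ket{0^n}$. The loss and its diagonal part are
\begin{align}
m&=\sum_{x,y}a_xa_y\bra{\phi_y}O\ket{\phi_x},\\
\tilde m&=\sum_xa_x^2\bra{\phi_x}O\ket{\phi_x}.
\end{align}
The second sum can be taken one layer at a time. Setting
\begin{align}\label{eq:heis}
O_l=O,\qquad O_{j-1}=\sum_i(a_i^j)^2\,U_i^{j\dagger}O_jU_i^j,
\end{align}
we have $\tilde m=\bra{0^n}O_0\ket{0^n}$. Every $O_j$ is quadratic, so a step costs $k$ conjugations of a $2n\times2n$ matrix~\cite{td}. The smallness of the remaining terms is already visible in the second-moment formula of Ref.~\cite{kzm}. We need it in the following form.

\begin{theorem}\label{thm:easy}
The number $\tilde m$ can be computed in $O(lkn^3)$ arithmetic operations, and over the ensemble
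\begin{align}\label{eq:easy}
\E[(m-\tilde m)^2]\le\Big(\frac2k\Big)^{2l}\big[(1+2^{1-n})^l-1\big].
\end{align}
In particular, there is an evaluator with error $2^{-n/2}(10/k)^l$ that runs in time $\poly(n,k,l)$.
\end{theorem}
The proof is in Appendix~\ref{app:easy}. The rest of the paper concerns the cost of doing better.

\section{Planting a Computation}\label{sec:plant}
A \emph{branching program} is a directed acyclic graph with in- and out-degrees at most two, a distinguished source and a distinguished sink. Each vertex is labelled by a Boolean literal or by the constant $1$. An assignment satisfies the program if some path from source to sink meets only true labels. The size is the number of vertices. By series and parallel composition, a CNF or De Morgan formula with $L$ literal occurrences becomes a program of size at most $3L$.

Fix a program of size $s$. We plant it in the last $h\le l$ layers and the first $n_0=4s+6$ modes. These modes are \emph{active} and the others \emph{passive}. Let $b=\lfloor\log_2k\rfloor$ and $r=hb-1\ge1$, and suppose that the variables are $(\alpha,\beta)\in\{0,1\}^r\times\{0,1\}^r$. A path in the ket will supply one half of the assignment, and a path in the bra the other.

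\subsection{Satisfiability as a Gaussian Overlap}\label{subsec:gadget}
Modes $1$ and $2$ are reserved for the observable. The other $4(s+1)$ active modes form the \emph{register}. Add to the program a vertex $0$, labelled $1$, with an edge from the sink and an edge to the source. Each vertex $o$ receives two register modes $(o,0)$ and $(o,1)$, leaving $2(s+1)$ spare modes. Set $\pi(o)=p$ if the label of $o$ involves $\alpha_p$ or $\beta_p$, and $\pi(o)=1$ otherwise. For $\alpha\in\{0,1\}^r$, let $\ket{\underline\alpha}$ be the basis state of the register whose occupied modes are the $(o,\alpha_{\pi(o)})$.

If the label of $o$ is a literal in $\alpha$, let $\lambda^{\rm ket}_o(u)$ be its value when $\alpha_{\pi(o)}=u$; otherwise let $\lambda^{\rm ket}_o(u)=1$. Define $\lambda^{\rm bra}_o$ in the same way for literals in $\beta$. Using $[\cdot]$ for indicators, put
\begin{multline}
M_{(o,u),(o',u')}=\tfrac18\big([o=o'\ne0]\\
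-\lambda^{\rm bra}_o(u)\,[o\to o']\,\lambda^{\rm ket}_{o'}(u')\big).
\end{multline}
All absolute row and column sums are at most $3/4$. Hence $\|M\|\le3/4$, and
\begin{align}
\begin{pmatrix}M&\sqrt{I-MM^T}\\-\sqrt{I-M^TM}&M^T\end{pmatrix}
\end{align}
is real orthogonal. Let $W$ be the number-conserving Gaussian unitary on the register with this single-particle matrix. Its matrix elements are minors, and
\begin{align}\label{eq:count}
|\bra{\underline\beta}W\ket{\underline\alpha}|=8^{-s-1}\,\#(\alpha,\beta),
\end{align}
where $\#(\alpha,\beta)$ counts accepting paths. To see this, expand the minor over cycle covers. Vertex $0$ cannot be a fixed point, and every directed cycle passes through it. A cover therefore consists of one cycle through $0$ and fixed points. It contributes $-8^{-s-1}$ if all labels on the cycle are true, and zero otherwise.

Let $F$ be the product of $c_{2j-1}$ over the register modes $j$. This Gaussian unitary complements every register occupation. It satisfies $F^2=\pm I$, and it commutes up to sign with every number-conserving Gaussian unitary whose single-particle matrix is real.

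Give term $i$ of each planted layer the $b$-bit label $i\bmod2^b$. Along a path $x$ these labels spell a string $(\alpha,\tau)\in\{0,1\}^r\times\{0,1\}$, and every string occurs. The final bit $\tau$ is the \emph{tag}. The target unitary $V_i^j$ exchanges modes $(o,0)$ and $(o,1)$ for every $o$ such that this term sets bit $\pi(o)$ to $1$. In layer $l$, it then applies $FW$ if the tag is $1$.

Let $V_x$ be the product of the targets along $x$, and define
\begin{align}
\theta_{yx}=\bra{\underline{0^r}}V_y^\dagger V_xF\ket{\underline{0^r}}.
\end{align}
If $x$ spells $(\alpha,\tau)$ and $y$ spells $(\beta,\tau')$, then
\begin{align}
|\theta_{yx}|=|\bra{\underline\beta}(W^\dagger)^{\tau'}F^{1+\tau+\tau'}W^\tau\ket{\underline\alpha}|.
\end{align}
For equal tags this compares states with $s+1$ and $3(s+1)$ particles. With Eq.~\eqref{eq:count}, we obtain
\begin{align}\label{eq:theta}
8^{s+1}|\theta_{yx}|=
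\begin{cases}
0,&\tau=\tau',\\
\#(\alpha,\beta),&(\tau,\tau')=(1,0),\\
\#(\beta,\alpha),&(\tau,\tau')=(0,1).
\end{cases}
\end{align}

\subsection{Teleporting Through a Haar-Random Unitary}
The targets $V_i^j$ are far from typical, so an evaluator need not work on them. The next lemma hides each of them in a loop of Haar-random unitaries.

\begin{lemma}\label{lem:loop}
Let $n\ge6n_0$ and let $V$ be a Gaussian unitary on the $n_0$ active modes. There is a random operator-valued polynomial $U(z)$ of degree at most $4n_0$ with the following properties.
\begin{enumerate}
\item[(a)] For each $z$ with $|z|=1$, $U(z)\sim\mathrm{Haar}(\GFF)$.
\item[(b)] The coefficients of $z^0$ and $z^{4n_0}$ are $V\otimes K'Y_0$ and $V\otimes K'Y_1$. Here $K'$ is a Haar-random Gaussian unitary on the passive modes, independent of $(Y_0,Y_1)$.
\item[(c)] For $\sigma\in\{0,1\}$ and every fixed passive Gaussian state $\chi$, the vector $Y_\sigma\chi$ is a multiple of a Gaussian state of the same parity, and $\E\ln\|Y_\sigma\chi\|\ge-4n_0$.
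\end{enumerate}
\end{lemma}

The construction, given in Appendix~\ref{app:loop}, is a form of postselected teleportation~\cite{bennett}. A random $U$ scatters the active modes into the passive ones. We find $2n_0$ passive modes at its input and $2n_0$ at its output such that projecting all of them onto empty, or all onto full, returns the active information unchanged. If $\hat N$ and $\hat N'$ count the particles in these two sets of modes, the two projections are the extreme coefficients of $z^{\hat N'}Uz^{\hat N}$. We take
\begin{align}\label{eq:loop}
U(z)=VK'z^{\hat N'}Uz^{\hat N}K,
\end{align}
with $K,K'$ independent Haar-random passive Gaussian unitaries. The operators $\hat N$ and $\hat N'$ depend on $U$, but on the unit circle $K$ and $K'$ absorb this dependence.

\subsection{A Loop of Random Instances}\label{subsec:loop}
Conjugating $O$ by a fixed Gaussian unitary is equivalent to multiplying the last layer by that unitary, which preserves the ensemble. We may therefore apply a signed permutation in $SO(2n)$ to Eq.~\eqref{eq:O}, and arrange that $|o_{13}|\ge1/(2n)$ and $o_{13}o_{24}\le0$. Only four terms of $O$ flip both of the first two qubits, and they act trivially on the others. Thus
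\begin{gather}\label{eq:kappa}
(\bra{00}\otimes I)\,O\,(\ket{11}\otimes I)=\kappa I,\\
|\kappa|=|o_{13}-o_{24}-i(o_{14}+o_{23})|\ge\frac1{2n}.\nonumber
\end{gather}

Let $\ket{\Omega_0}=\ket{00}\otimes\ket{\underline{0^r}}$, and let $\ket{\Omega_1}=\ket{11}\otimes F\ket{\underline{0^r}}$ be its complement. Let $\hat N_\Omega$ count the active modes whose occupation differs from that in $\Omega_0$. Using independent randomness throughout, build a family of instances as follows.
\begin{enumerate}
\item Draw all weights, and the unitaries of the first $l-h$ layers, from the ensemble.
\item For each term of the last $h$ layers, draw the polynomial of Lemma~\ref{lem:loop} with target $V_i^j$.
\item Multiply every term of the first planted layer on the right by $z^{\hat N_\Omega}G$, for a single $G\sim\mathrm{Haar}(\GFF)$.
\item Multiply each term of every layer by a uniform phase $\zeta_i^j$, and put $w_i^j=a_i^j\zeta_i^j$.
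\end{enumerate}
For each $z$ on the unit circle, the resulting instance has exactly the law of the ensemble.

The product of the layers is a polynomial $A(z)=\sum_{p=0}^DA_pz^p$ with $D=(4h+1)n_0$. On the circle, the loss $m(z)$ is therefore a trigonometric polynomial of degree at most $D$. Its coefficient of $z^D$ is
\begin{align}\label{eq:Lambda}
\Lambda=\bra{0^n}A_0^\dagger OA_D\ket{0^n}
=\sum_{x,y}Q_{yx}\prod_{j=1}^l\overline{w^j_{y_j}}\,w^j_{x_j},
\end{align}
where the array $Q$ is independent of the $w_i^j$. The extreme coefficients of $z^{\hat N_\Omega}$ project the active modes onto $\Omega_0$ in the bra and onto $\Omega_1$ in the ket. By Lemma~\ref{lem:loop}(b), the active and passive modes evolve separately from then on. Equation~\eqref{eq:kappa} gives
\begin{align}\label{eq:Q}
Q_{yx}=\kappa\,\theta_{yx}\,\langle\chi_y^0|\chi_x^1\rangle.
\end{align}
The passive vector $\chi_x^\sigma$ is obtained from
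\begin{align}\label{eq:start}
(\bra{\Omega_\sigma}\otimes I)\,G\,U^{l-h}_{x_{l-h}}\cdots U^1_{x_1}\ket{0^n}
\end{align}
by applying in turn the operators $K'Y_\sigma$ of the planted terms on $x$.

If the program is unsatisfiable, Eq.~\eqref{eq:theta} makes every $Q_{yx}$ vanish. If it is satisfiable, we must show that the passive overlaps are not too small and that the sum does not cancel.

\begin{lemma}\label{lem:signal}
Suppose that $s\ge\log_2k$ and $n\ge60s$. If the program is unsatisfiable then $\Lambda=0$. If it is satisfiable then, with probability at least $0.99$,
\begin{align}
|\Lambda|\ge\Lambda_*:=2^{-n/2}k^{-l}\,2^{-C_1(l+hs+\log_2n)},
\end{align}
where $C_1$ is an absolute constant.
\end{lemma}
A proof is given in Appendix~\ref{app:signal}. A single pair of paths has weight about $k^{-2l}$. The larger factor $k^{-l}$, which matches Theorem~\ref{thm:easy}, comes from summing over paths in the unplanted layers.

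\subsection{Reading the Top Coefficient}
An evaluator may fail on a whole arc of the loop. We correct such failures with a variant of the robust Berlekamp--Welch decoders of Refs.~\cite{bfll,quek}. Appendix~\ref{app:decode} gives a proof of the version we need.

\begin{lemma}\label{lem:decode}
Let $P$ be a polynomial of degree at most $\Delta$. Suppose we are given estimates of $P$ at the $(3\Delta+1)$-th roots of unity, all but at most $\Delta$ of which have error at most $\epsilon$. Then one linear least-squares problem of size $O(\Delta)$ yields the coefficient of $z^\Delta$ to within $3\cdot4^\Delta\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Let $k\ge2$, $1\le h\le l$, $s\ge\log_2k$ and $n\ge60s$, and let $O$ satisfy Eq.~\eqref{eq:O}. Suppose we have an evaluator for these $n,k,l,O$ with error
\begin{align}\label{eq:eps}
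\epsilon=2^{-n/2}k^{-l}\,2^{-C_0(l+hs+\log_2n)}.
\end{align}
Then satisfiability of any branching program of size at most $s$ on at most $2h\lfloor\log_2k\rfloor-2$ variables can be decided with probability at least $2/3$, using $O(hs)$ non-adaptive calls to the evaluator and $k\poly(n,l)$ further classical time.
\end{theorem}

\begin{proof}
A program without variables is decided directly. Otherwise, pad it with isolated vertices and unused variables, and sample the loop of Section~\ref{subsec:loop}. Set $\Delta=2D$ and $P(z)=z^Dm(z)$, and call the evaluator at the $(3\Delta+1)$-th roots of unity.

Each call fails with probability at most $1/10$. By Markov's inequality, more than $\Delta$ calls fail with probability below $3/10$. Outside this event, Lemma~\ref{lem:decode} returns $\Lambda$ to within $3\cdot16^D\epsilon$. Since $D\le50hs$, this is less than $\Lambda_*/3$ when $C_0$ is large enough. Answer ``satisfiable'' if the estimate exceeds $\Lambda_*/2$ in modulus.

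Lemma~\ref{lem:signal} adds at most $0.01$ to the failure probability. Appendix~\ref{app:bits} implements the procedure in the stated time, adding at most another $0.01$. The total is below $1/3$.
\end{proof}

\section{Time Complexity: Classical and Quantum}\label{sec:time}
Planting in every layer gives the exponent of $k$. We use the following assumption.

\medskip\noindent\textbf{Hypothesis.} \emph{For no $\delta>0$ can a randomised classical algorithm decide satisfiability of branching programs of size $s$ on $N$ variables in time $2^{(1-\delta)N}\poly(s)$.}
\medskip

Assumptions of this kind were introduced by Abboud \emph{et al.}~\cite{ahvw}. This one follows from the randomised form of the corresponding hypothesis for CNFs of unbounded width~\cite{cygan}, which the recent subexponential algorithms for bounded width leave open~\cite{ethdead}.

\begin{corollary}\label{cor:fine}
Assume the Hypothesis, and fix $\gamma,\delta>0$.
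\begin{enumerate}
\item[(a)] For each fixed $l\ge1$, no classical evaluator with error $2^{-n/2-n^\gamma}$ runs in time $k^{2l-\delta}\poly(n)$.
\item[(b)] For each fixed power of two $k\ge2$, no classical evaluator with that error runs in time $k^{(2-\delta)l}\poly(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $\delta\le1$, that every variable occurs in the program, and, by padding, that $s\ge N+2$ and $s\ge\log_2k$. Take $h=l$ and $k=2^b$. In (a) choose $b=\lceil(N+2)/(2l)\rceil$, and in (b) choose $l=\lceil(N+2)/(2b)\rceil$. Then $2hb-2\ge N$ and $k^{2l}=O(2^N)$.

Choose $n=\poly(s)$ with $n\ge60s$ and
\[
n^\gamma\ge lb+C_0(l+ls+\log_2n).
\]
The evaluator then meets Eq.~\eqref{eq:eps}. Theorem~\ref{thm:main} decides satisfiability in time $2^{(1-\delta/(2l))N}\poly(s)$ in case (a), and $2^{(1-\delta/2)N}\poly(s)$ in case (b).
\end{proof}

Planting in only a few of the layers gives the dependence of the precision on $k$ and $l$.

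\begin{corollary}\label{cor:np}
There is an absolute constant $C$ with the following property. Let $n(l)\ge l$ and $k(l)\ge2$ be polynomially bounded and efficiently computable. Evaluation on this family with error $2^{-n/2}(Ck)^{-l}$ is NP-hard under randomised polynomial-time reductions.
\end{corollary}
\begin{proof}
Convert a CNF on $N$ variables to a program of size $s\ge N$. Take $h=N+1$ and $l=60hs$. For large $s$ we have $\log_2k\le s$ and $\log_2n\le l$. Theorem~\ref{thm:main} then applies with $l+hs+\log_2n\le3l$, so $C=2^{3C_0}$ suffices.
\end{proof}

The reduction uses the evaluator as a black box. A polynomial-time evaluator in Corollary~\ref{cor:np} would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$ if it were classical, and $\mathrm{NP}\subseteq\mathrm{BQP}$ if it were quantum.

\begin{resultbox}{The cost of the FF-S-LCU loss}
For vacuum input and a normalised traceless quadratic observable, consider estimating $m$ on $9/10$ of Haar/Dirichlet instances.
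\begin{itemize}
\item Error $2^{-n/2}(10/k)^l$ takes $O(lkn^3)$ arithmetic operations.
\item Error $2^{-n/2}(Ck)^{-l}$ is NP-hard under randomised reductions when $l$ grows, with $n\ge l$ and $k\ge2$ polynomial in $l$.
\item For fixed $l$, error $2^{-n/2-n^\gamma}$ cannot be reached in classical time $k^{2l-\delta}\poly(n)$, assuming the Hypothesis.
\end{itemize}
\end{resultbox}

\section{Discussion: Precision and Training}\label{sec:discussion}
The variance bound and the simulation cost of Ref.~\cite{kzm} describe different parts of the loss. For fixed $l$, their bound and Theorem~\ref{thm:easy} give
\begin{align}
\frac{\E[(m-\tilde m)^2]}{\operatorname{Var}[m]}=O(nk^l2^{-n}).
\end{align}
When $k=\poly(n)$, the fluctuations that make the model trainable at initialisation are thus captured, up to an exponentially small fraction, in time linear in $k$. The exponent $2l$ belongs to the remainder. Our lower bounds are therefore not evidence of a quantum speed-up at initialisation.

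Theorem~\ref{thm:easy} says nothing about the correlated parameters reached during training, where interference may be large. The lower bounds apply in particular to any algorithm that works for all parameters. They concern the unnormalised loss, and they use exponentially small errors.

Some gaps remain. At growing depth, the easy and hard errors differ by $2^{O(l)}$. This is $k^{o(l)}$ when $k\to\infty$, but for constant $k$ we have not identified the exact base. At fixed depth, a program of size $s$ uses $O(s+\log n)$ bits of precision beyond $n/2$, and we do not know whether $O(\log(nk))$ extra bits already force the exponent $2l$. Finally, the passive overlaps in Eq.~\eqref{eq:Q} give random weights to the satisfying assignments. The reduction detects assignments without counting them, and so does not prove \#P-hardness.

\section{Conclusion}
Under the branching program hypothesis, summing over all pairs of paths has the optimal exponent in $k$ for high-precision evaluation of the FF-S-LCU loss. This holds at every fixed depth, and for random instances. At growing depth, and assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the smallest error attainable in classical polynomial time on the families of Corollary~\ref{cor:np} is $2^{-n/2}k^{-l}$, up to a constant factor per layer. Both statements follow from one construction, which passes a chosen Gaussian unitary through a Haar-random one without changing the law of any circuit that is queried.

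\onecolumngrid
\appendix

\section{The Size of the Interference Terms}\label{app:easy}
\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The operation count follows from Eq.~\eqref{eq:heis}. For the error, first condition on the weights. Put $q_j=\sum_i(a_i^j)^2$, $\eta=2^{1-n}$ and $\ket{\psi_j}=L_j\cdots L_1\ket{0^n}$. Then $m-\tilde m=\sum_{j=1}^l\Xi_j$, where
\begin{align}
\Xi_j=\bra{\psi_j}O_j\ket{\psi_j}-\bra{\psi_{j-1}}O_{j-1}\ket{\psi_{j-1}}
=\sum_{i\ne i'}a_i^ja_{i'}^j\bra{\psi_{j-1}}U_{i'}^{j\dagger}O_jU_i^j\ket{\psi_{j-1}}.
\end{align}
Each Haar-random unitary carries an independent uniform phase. The term $\Xi_j$ does not depend on the phases of later layers, and it averages to zero over those of layer $j$. Hence the $\Xi_j$ are orthogonal in $L^2$. The summands of one $\Xi_j$ are also orthogonal, since they carry distinct characters of the phases.

Let $\|X\|_+^2=\eta\tr_+(X^\dagger X)$, where $\tr_+$ is the trace over the even sector. Since $O^2$ has Majorana degree at most $4<2n$, we have $\tr(Z^{\otimes n}O^2)=0$ and so $\|O\|_+=1$. The triangle inequality gives $\|O_j\|_+\le q_{j+1}\cdots q_l$. The even sector is irreducible under $\GFF$, so $\E[U\ket\psi\bra\psi U^\dagger]=\eta\|\psi\|^2I$ on that sector. Layer $j$, the vector $\psi_{j-1}$ and the operator $O_j$ are independent. Therefore
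\begin{align}
\E[\Xi_j^2]\le\eta\,(q_j\cdots q_l)^2\,\E\|\psi_{j-1}\|^4.
\end{align}
The same calculation with the identity in place of $O_j$ gives $\E\|\psi_j\|^4\le(1+\eta)q_j^2\,\E\|\psi_{j-1}\|^4$. Summing over $j$,
\begin{align}
\E[(m-\tilde m)^2\mid\mathbf a]\le(q_1\cdots q_l)^2\big[(1+\eta)^l-1\big].
\end{align}
The Dirichlet moments give
\begin{align}
\E[q_j^2]=\frac{24+4(k-1)}{(k+1)(k+2)(k+3)}\le\frac4{k^2},
\end{align}
which proves Eq.~\eqref{eq:easy}. By convexity $(1+\eta)^l-1\le\eta(2^l-1)$, so
\begin{align}\label{eq:easy2}
\E[(m-\tilde m)^2]\le2^{1-n}(2^l-1)(2/k)^{2l}.
\end{align}
By Chebyshev's inequality, $|m-\tilde m|$ exceeds $2^{-n/2}(9/k)^l$ with probability at most $2(2^l-1)(4/81)^l\le8/81$. Replacing $9$ by $10$ leaves room for rounding errors when $B$ is a large enough polynomial.
\end{proof}

\section{Projections of Random Gaussian States}\label{app:proj}
We use two standard facts~\cite{td,bravyi}. The covariance matrix of a pure Gaussian state is antisymmetric and orthogonal. Projecting one mode of a Gaussian state onto a definite occupation leaves a multiple of a Gaussian state on the other modes.

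\begin{lemma}\label{lem:proj}
Let $\phi$ be a Gaussian state on $n'$ modes and $K$ a Haar-random Gaussian unitary on them.
\begin{enumerate}
\item[(a)] If $\Pi$ projects onto prescribed occupations of $u<n'$ modes, in any Gaussian mode basis, then $\E\ln\|\Pi K\phi\|^2\ge-u$.
\item[(b)] If $\chi$ is a Gaussian state of the same parity as $\phi$, then $\E\ln|\bra\chi K\ket\phi|^2\ge-n'\ln2-\frac12\ln n'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By invariance of $K$, we may assume that $\Pi$ asks for the first $u$ modes to be empty. The required change of basis can be taken in $SO(2n')$, because there is a spare mode on which to fix the determinant.

The first row of the covariance matrix $\Gamma$ of $K\phi$ is a unit vector with first entry zero. Its law is invariant under $SO(2n'-1)$, so it is uniform on $S^{2n'-2}$. The probability that mode $1$ is empty is $(1\pm\Gamma_{12})/2$, which therefore has law $\mathrm{Beta}(n'-1,n'-1)$. The normalised state left on the other modes is Gaussian, and its law is invariant under their Gaussian unitaries. By induction,
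\begin{align}
\E\ln\|\Pi K\phi\|^2=\sum_{j=n'-u}^{n'-1}\E\ln\mathrm{Beta}(j,j)
=-\sum_{j=n'-u}^{n'-1}\ \sum_{i=j}^{2j-1}\frac1i.
\end{align}
Each inner sum is at most $1$, which proves (a).

For (b), take $u=n'-1$ in a mode basis for which $\chi$ is a basis state. Parity determines the last occupation, so $\|\Pi K\phi\|=|\bra\chi K\ket\phi|$. Each inner sum is at most $\ln2+1/(2j)$. The total is at most $(n'-1)\ln2+\frac12(1+\ln n')$, and $\ln2>\frac12$.
\end{proof}

\section{The Teleportation Loop}\label{app:loop}
We prove Lemma~\ref{lem:loop}. Put $t=2n_0$, so that $n\ge3t$. Let $\cA\subset\mathbb R^{2n}$ be the span of the $t$ active coordinates. The active Majoranas generate all operators on the first $n_0$ qubits. Even polynomials in the passive Majoranas commute with them and act on the other qubits only.

Draw $U\sim\mathrm{Haar}(\GFF)$, and write its rotation in the decomposition $\cA\oplus\cA^\perp$ as
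\begin{align}
R=\begin{pmatrix}S&T\\ \ast&\ast\end{pmatrix},\qquad SS^T+TT^T=I.
\end{align}
The first $t$ rows of $R$ have the law of $(ZZ^T)^{-1/2}Z$, where $Z$ is a $t\times2n$ standard Gaussian matrix. Thus
\begin{align}\label{eq:wishart}
\det(TT^T)\overset{\mathrm{law}}=\det(Z'Z'^T)/\det(ZZ^T),
\end{align}
where $Z'$ consists of the last $2n-t$ columns of $Z$. By Gram--Schmidt, each of these two determinants is a product of $t$ chi-squared variables with between $2n-2t+1$ and $2n$ degrees of freedom. By Jensen's inequality, a chi-squared variable with $\nu>2$ degrees of freedom has mean logarithm between $\ln(\nu-2)$ and $\ln\nu$. As $2n-2t-1\ge n$,
\begin{align}\label{eq:logdet}
\E\ln\det(TT^T)\ge-t\ln2.
\end{align}
In particular $T$ almost surely has rank $t$, and then $\|S\|<1$.

\subsection{Construction}
Choose an orthonormal basis $f_1,\dots,f_t$ of the range of $T^T$, and orthonormal vectors $g_1,\dots,g_t$ in $\ker T$. This is possible because $\dim\ker T=2n-2t\ge t$. Together they form an orthonormal family in $\cA^\perp$. The vectors
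\begin{align}
v_\mu=(I-S)^{-1}Tf_\mu
\end{align}
form a basis of $\cA$, and $Sv_\mu+Tf_\mu=v_\mu$. Hence
\begin{align}\label{eq:through}
R(v_\mu+f_\mu)=v_\mu+f'_\mu,\qquad Rg_\mu=g'_\mu,
\end{align}
for some $f'_\mu,g'_\mu\in\cA^\perp$. Since $R$ preserves inner products, the family $(f'_\mu,g'_\mu)_\mu$ is also orthonormal. We obtain two sets of $t$ passive modes, with annihilation and number operators
\begin{align}
b_\mu=\tfrac12c(f_\mu+ig_\mu),\qquad b'_\mu=\tfrac12c(f'_\mu-ig'_\mu),\qquad
\hat N=\sum_\mu b_\mu^\dagger b_\mu,\qquad \hat N'=\sum_\mu b_\mu'^\dagger b'_\mu.
\end{align}
Define $U(z)$ by Eq.~\eqref{eq:loop}. It has degree at most $2t=4n_0$.

For $|z|=1$, both $z^{\hat N}$ and $z^{\hat N'}$ are passive Gaussian unitaries. Conditionally on $U$ and the chosen vectors, $K'z^{\hat N'}$ and $z^{\hat N}K$ are therefore independent and Haar distributed. So $U(z)$ has the law of $VK'UK$, which is Haar. This proves (a).

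\subsection{The Extreme Coefficients}
Let $\Pi_0$ and $\Pi_1$ project onto $\hat N=0$ and $\hat N=t$, and define $\Pi'_0,\Pi'_1$ from $\hat N'$ in the same way. The extreme coefficients of $U(z)$ are $VK'X_\sigma K$, where $X_\sigma=\Pi'_\sigma U\Pi_\sigma$. Equation~\eqref{eq:through} gives
\begin{align}
U\big(c(v_\mu)+2b_\mu\big)=\big(c(v_\mu)+2b_\mu'^\dagger\big)U.
\end{align}
Multiply by $\Pi'_0$ on the left and $\Pi_0$ on the right. Since $b_\mu\Pi_0=0=\Pi'_0b_\mu'^\dagger$, we find $X_0c(v_\mu)=c(v_\mu)X_0$. Thus $X_0$ commutes with all operators on the active qubits. Replacing every $g_\mu$ by $-g_\mu$ exchanges $X_0$ with $X_1$, so the same holds for $X_1$. We may therefore write $X_\sigma K=I\otimes Y_\sigma$, which proves (b).

\subsection{The Teleportation Amplitude}
Each $X_\sigma K$ is a product of Gaussian unitaries and occupation projectors, so $Y_\sigma$ preserves Gaussianity and parity. To bound its norm, we show that
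\begin{align}\label{eq:amp}
X_\sigma^\dagger X_\sigma=\omega\,\Pi_\sigma,\qquad
\omega=2^{-t}\,\frac{\det(TT^T)}{\det(I-S)}\ge4^{-t}\det(TT^T).
\end{align}
By the symmetry $g_\mu\mapsto-g_\mu$, it suffices to take $\sigma=0$. Put
\begin{align}
\tilde f_\mu=R^Tf'_\mu=v_\mu+f_\mu-S^Tv_\mu-T^Tv_\mu\in\cA\oplus\operatorname{span}\{f_\nu\}.
\end{align}
Then
\begin{align}\label{eq:projs}
\Pi_0=\prod_\mu\frac{I-i\,c(f_\mu)c(g_\mu)}2,\qquad
U^\dagger\Pi'_0U=\prod_\mu\frac{I+i\,c(\tilde f_\mu)c(g_\mu)}2.
\end{align}
The second operator is a polynomial in the active Majoranas and the $b_\mu,b_\mu^\dagger$. Placing it between two copies of $\Pi_0$ leaves an active operator times $\Pi_0$. The result is $X_0^\dagger X_0$, which commutes with all active operators. The active factor is therefore a scalar $\omega$.

We find $\omega$ by taking traces. For real orthonormal families $(x_1,\dots,x_p)$ and $(y_1,\dots,y_{p'})$,
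\begin{align}
2^{-n}\tr\big[(c(x_1)\cdots c(x_p))^\dagger\,c(y_1)\cdots c(y_{p'})\big]=\delta_{pp'}\det(\langle x_a,y_b\rangle)_{a,b}.
\end{align}
Expand the two products in Eq.~\eqref{eq:projs} over subsets of $[t]$. Each $g_\mu$ is orthogonal to all $f_\nu$ and $\tilde f_\nu$, so only equal subsets contribute to the trace. With $H_{\mu\nu}=\langle f_\mu,\tilde f_\nu\rangle$,
\begin{align}
2^{-t}\omega=2^{-n}\tr(\Pi_0U^\dagger\Pi'_0U)=4^{-t}\sum_{J\subseteq[t]}(-1)^{|J|}\det H_{JJ}=4^{-t}\det(I-H).
\end{align}
Now $(I-H)_{\mu\nu}=\langle f_\mu,T^Tv_\nu\rangle=\langle Tf_\mu,(I-S)^{-1}Tf_\nu\rangle$. The square matrix with columns $Tf_\mu$ has squared determinant $\det(TT^T)$. This gives the value of $\omega$ in Eq.~\eqref{eq:amp}, and the inequality follows from $0<\det(I-S)\le2^t$.

It follows that $\|Y_\sigma\chi\|^2=\omega\|\Pi_\sigma K\chi\|^2$. The unitary $K$ is independent of $\Pi_\sigma$, and $t<n-n_0$. Equation~\eqref{eq:logdet} and Lemma~\ref{lem:proj}(a) give
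\begin{align}
\E\ln\|Y_\sigma\chi\|^2\ge-t\ln8-t\ge-8n_0.
\end{align}
This proves (c).\qed

\section{Anticoncentration of the Top Coefficient}\label{app:signal}
We first control cancellation within one layer. Expected logarithms may equal $-\infty$. Their positive parts are integrable in all cases below.

\begin{lemma}\label{lem:weights}
Let $k\ge2$ and $w_i=a_i\zeta_i$, where $\mathbf a\sim\mathrm{Dir}(1,\dots,1)$ and the $\zeta_i$ are independent uniform phases. For every fixed $Q\in\mathbb C^{k\times k}$,
\begin{align}
\E\ln|w^\dagger Qw|&\ge\ln|Q_{pq}|-2\ln k-4\quad\text{for all }p,q,\label{eq:one}\\
\E\ln|w^\dagger Qw|&\ge\avg_{p\le k/2<q}\ln|Q_{pq}|-\ln k-6.\label{eq:many}
\end{align}
\end{lemma}
\begin{proof}
Write $a_i=\rho_i/\sum_{i'}\rho_{i'}$ with independent standard exponential variables $\rho_i$, and put $\xi_i=\rho_i\zeta_i$. Since $\E\ln\sum_i\rho_i\le\ln k$,
\begin{align}\label{eq:unnorm}
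\E\ln|w^\dagger Qw|\ge\E\ln|\xi^\dagger Q\xi|-2\ln k.
\end{align}
We use two elementary facts. First, the density of $\rho_i$ is at most one, so $\E\ln|\rho_i-u|\ge\int_{-1}^1\ln|x|\,dx=-2$ for every $u\in\mathbb C$. Second, by Jensen's formula, the mean log-modulus of a Laurent polynomial on the unit circle is at least the log-modulus of either extreme coefficient.

For $p=q$, the form $\xi^\dagger Q\xi$ is quadratic in $\rho_p$ with leading coefficient $Q_{pp}$. Factorising it gives the lower bound $\ln|Q_{pp}|-4$. For $p\ne q$, pass to the coefficient of $\zeta_q$ and then to that of $\bar\zeta_p$. This leaves $\rho_p\rho_qQ_{pq}$ and gives the same bound. With Eq.~\eqref{eq:unnorm}, this proves Eq.~\eqref{eq:one}.

For Eq.~\eqref{eq:many}, note that $\xi_i$ has the law of $\sqrt2\,|\gamma_i|Z_i$, where $\gamma_i$ and $Z_i$ are independent standard real and complex Gaussians. Indeed, both variables are rotation invariant and have $2p$-th absolute moment $(2p)!$ for all $p$, and these moments determine the law. Conditionally on the $\gamma_i$, a sum $\sum_{i\in J}u_i\xi_i$ with fixed $u_i$ is a complex Gaussian of variance $2\sum_{i\in J}\gamma_i^2|u_i|^2$. The arithmetic--geometric mean inequality gives
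\begin{align}\label{eq:linear}
\E\ln\Big|\sum_{i\in J}u_i\xi_i\Big|\ge\tfrac12\ln|J|+\avg_{i\in J}\ln|u_i|+\E\ln\rho_1.
\end{align}
Multiply all $\xi_q$ with $q>k/2$ by one further uniform phase, which does not change their law. By the second fact, we may replace $\xi^\dagger Q\xi$ by $\sum_{p\le k/2<q}\bar\xi_pQ_{pq}\xi_q$. Apply Eq.~\eqref{eq:linear} to the sum over $q$, and then to each sum over $p$. Both index sets have at least $k/3$ elements, so
\begin{align}
\E\ln|\xi^\dagger Q\xi|\ge\ln(k/3)+\avg_{p\le k/2<q}\ln|Q_{pq}|-4.
\end{align}
Equation~\eqref{eq:unnorm} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Since $n\ge60s\ge6n_0$, Lemma~\ref{lem:loop} applies. The unsatisfiable case follows from Eqs.~\eqref{eq:theta} and~\eqref{eq:Q}. Suppose that $(\alpha,\beta)$ is satisfying. Fix the last $h$ entries of $x$ and $y$ so that they spell $(\alpha,1)$ and $(\beta,0)$, and call any completion of these to a pair of paths \emph{good}. A good pair has $x_l\ne y_l$ and $|\theta_{yx}|\ge8^{-s-1}$. All implied constants below are absolute.

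\emph{One pair of paths.} Fix a good pair. By Lemma~\ref{lem:proj}(a), applied to $G$, the vector in Eq.~\eqref{eq:start} has expected log-norm at least $-n_0/2$. It is a multiple of a Gaussian state. Each planted term is independent of the vector entering it, so $h$ applications of Lemma~\ref{lem:loop}(c) give
\begin{align}
\E\ln\|\chi_y^0\|+\E\ln\|\chi_x^1\|\ge-n_0-8hn_0.
\end{align}
The states $\Omega_0$ and $\Omega_1$ have equal parity because $n_0$ is even. Hence so do $\chi_y^0$ and $\chi_x^1$. The last operator applied to $\chi_x^1$ is the unitary $K'$ of term $(l,x_l)$. It is independent of the vector it acts on, and of $\chi_y^0$ since $x_l\ne y_l$. Lemma~\ref{lem:proj}(b) therefore bounds the overlap of the normalised vectors. Together with Eqs.~\eqref{eq:kappa} and~\eqref{eq:Q}, this yields
\begin{align}\label{eq:pair}
\E\ln|Q_{yx}|\ge-\tfrac n2\ln2-O(hs+\ln n).
\end{align}

\emph{The sum over paths.} Condition on the array $Q$. The sum in Eq.~\eqref{eq:Lambda} is a sesquilinear form in each of the independent vectors $w^j$. Integrate these out one at a time. In a planted layer use Eq.~\eqref{eq:one} with the fixed entries $(y_j,x_j)$, and in any other layer use Eq.~\eqref{eq:many}. Each step bounds the expected log-modulus of a form by an average of log-moduli of its coefficients, which are forms of the same kind in the remaining layers. After $l$ steps,
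\begin{align}
\E[\ln|\Lambda|\mid Q]\ge\avg_{(x,y)}\ln|Q_{yx}|-(l+h)\ln k-6l,
\end{align}
where the average is over a deterministic set of good pairs. Put $\Theta=2^{n/2}k^l|\Lambda|$. Equation~\eqref{eq:pair} and $\ln k\le s$ give
\begin{align}\label{eq:lower}
\E\ln\Theta\ge-O(l+hs+\ln n).
\end{align}

\emph{From expectation to probability.} By Eq.~\eqref{eq:theta}, $Q_{xx}=0$ for all $x$. Thus $\Lambda$ is also the coefficient of $z^D$ in $m(z)-\tilde m(z)$. Every point of the loop has the law of the ensemble, so Parseval's identity and Eq.~\eqref{eq:easy2} give $\E[\Theta^2]\le2\cdot8^l$. Writing $\ln^+=\max(\ln,0)$, we obtain
\begin{align}
\E\ln^+\Theta\le\tfrac12\ln(1+\E[\Theta^2])=O(l).
\end{align}
With Eq.~\eqref{eq:lower}, this gives $\E\ln^+(1/\Theta)=\E\ln^+\Theta-\E\ln\Theta=O(l+hs+\ln n)$. Markov's inequality for the nonnegative variable $\ln^+(1/\Theta)$ completes the proof.
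\end{proof}

\section{Decoding on the Unit Circle}\label{app:decode}
\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $u_i$ be the estimate at the root of unity $z_i$. Over monic polynomials $P_1$ of degree $\Delta$ and polynomials $P_2$ of degree at most $2\Delta$, minimise
\begin{align}
\mathcal J(P_1,P_2)=\avg_i\Big(|P_2(z_i)-u_iP_1(z_i)|^2+\epsilon^2|P_1(z_i)|^2\Big).
\end{align}
Let $P_0$ be monic of degree $\Delta$, with all roots on the unit circle and a root at every inaccurate point. On the circle $|P_0|\le2^\Delta$, so $\mathcal J(P_0,PP_0)\le2\cdot4^\Delta\epsilon^2$.

Take any pair with $\mathcal J(P_1,P_2)\le4^{\Delta+1}\epsilon^2$; an approximate minimiser suffices. At an accurate point,
\begin{align}
|P_2-PP_1|^2\le2|P_2-u_iP_1|^2+2\epsilon^2|P_1|^2.
\end{align}
The polynomial $(P_2-PP_1)P_0$ vanishes at the other points. Its mean square over all the $z_i$ is therefore at most $8\cdot16^\Delta\epsilon^2$. Its degree is at most $3\Delta$, so by the discrete Parseval identity every coefficient has modulus at most $3\cdot4^\Delta\epsilon$. Its coefficient of $z^{3\Delta}$ is $[z^{2\Delta}]P_2-[z^\Delta]P$. We output $[z^{2\Delta}]P_2$.
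\end{proof}

\section{Finite Precision}\label{app:bits}
The analysis above concerns ideal instances with real parameters. We generate them from independent uniform reals whose digits are drawn on demand. By the definition of an evaluator, it is enough to approximate each queried instance to within $2^{-B}$. Under the assumptions of Theorem~\ref{thm:main} we have $\log_2k\le s\le n$, so $B$, $D$ and $\log(1/\epsilon)$ are all $\poly(n,l)$.

Weights are normalised exponential variables. A Haar rotation is obtained by applying Gram--Schmidt to a Gaussian matrix and correcting the determinant. A Householder factorisation lifts any rotation to a product of $O(n)$ operators $c(v)$ with real unit vectors $v$. For a Haar rotation, an independent uniform phase then gives the Haar law on $\GFF$, whichever lift was chosen. The phase chosen for a target $V_i^j$ is immaterial, since only $|\theta_{yx}|$ was used. All lifts are chosen once and reused for every $z$.

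The $f_\mu$ are obtained by Gram--Schmidt from the columns of $T^T$, and the $g_\mu$ from independent Gaussian vectors projected onto $\ker T$. For $z=e^{i\varphi}$,
\begin{align}
z^{b_\mu^\dagger b_\mu}=e^{i\varphi/2}\,c(f_\mu)\,c\big(f_\mu\cos\tfrac\varphi2-g_\mu\sin\tfrac\varphi2\big),
\end{align}
and the other number operators are treated in the same way. Each queried unitary is thus a known phase times a product of $O(n)$ operators $c(v)$. Its rotation is a product of reflections, and by Wick's theorem its vacuum amplitude is that phase times a Pfaffian of order $O(n)$.

The possible sources of ill-conditioning are the generation and normalisation of the scalar variables, the Gram--Schmidt steps, and the inversion of $I-S$. The least singular value of $T$ is at least $\det(TT^T)^{1/2}$, and that of $I-S$ is at least $1-\|S\|\ge\frac12\det(TT^T)$. By Eq.~\eqref{eq:wishart}, all these steps are controlled by $k\poly(n,l)$ uniform and chi-squared variables. For a suitable $B'=\poly(n,l)$, a union bound shows that with probability at least $0.99$ the uniform variables lie in $[2^{-B'},1-2^{-B'}]$ and the chi-squared variables in $[2^{-B'},2^{B'}]$. On this event, $\poly(n,l)$ working digits suffice. The cost is $\poly(n,l)$ for each term of each query, and hence $k\poly(n,l)$ in total.

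Finally, $|m|\le\|O\|\le2n$, so the evaluator's answers may be clipped to $[-2n,2n]$. The least-squares problem of Appendix~\ref{app:decode} is then positive definite with condition number $\poly(n,1/\epsilon)$, and is solved to the required accuracy in time $\poly(n,l)$.

\end{document}
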